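# The Switching Complexity of Asymptotically Optimal Anytime Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed reinforcement learning agent can replace its policy only rarely, and it seldom knows when the experiment will stop. We determine how many replacements it needs to attain the asymptotically optimal regret $K(M)\log T$ in a communicating Markov decision process $M$. For tabular classes and all closed semialgebraic classes on which $K$ is not identically zero, a budget of $\beta(T)$ switches is enough if and only if $\beta(T)/\log\log T\to\infty$. The upper bound uses deterministic policies on a static grid. The lower bound allows randomized policies and arbitrary data-dependent switching times. With $S$ states and $A$ actions, regret within a factor $1+\varepsilon$ of optimal takes $\Theta(SA\,\varepsilon^{-1}\log\log T)$ deterministic switches in the worst case. For an arbitrary class, with no regularity assumption, our algorithm matches the leading constant of any fully sequential learner with logarithmic regret, even one that knows $T$.

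## 1 Introduction

A Markov decision process (MDP) models decisions whose consequences persist, as in long-term treatment, recommendation and queue control. At each round $t$, the agent sees a state $s_t$, chooses an action $a_t$, receives a reward $y_t$, and moves to a random next state. In theory the agent may revise its policy after every round. In practice a new policy has to be trained, approved and rolled out, so the number of policy switches matters alongside the regret. Such systems also have no planned end date.

Jin et al. (2021) studied these two constraints together for multi-armed bandits (MAB), that is, MDPs with one state. Their anytime algorithm BABA attains the constant of Lai & Robbins (1985) with $\mathcal O(\log\log T\cdot\mathrm{ilog}^{\alpha}T)$ batches, where $\mathrm{ilog}^\alpha$ is the $\alpha$-fold logarithm. They also showed that static grids with $\mathcal O(\log\log T)$ batches cannot attain it.

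We study the same problem in communicating MDPs, along a single trajectory with no resets. Let $g(M)$ be the optimal average reward. The regret is

$$R_T=T\,g(M)-\mathbb E\Big[\sum_{t=1}^T y_t\Big].$$

A learner is *consistent* on a class $\mathcal M$ if $R_T=o(T^\alpha)$ for all $\alpha>0$ and $M\in\mathcal M$. Every consistent learner satisfies

$$\liminf_{T\to\infty}R_T/\log T\ge K(M),\tag{1}$$

with $K(M)$ defined in (3) below (Boone & Maillard, 2025). Boone (2025) attained this bound with a fully sequential algorithm. This leaves two questions:

*How few policies must an anytime learner deploy to attain $K(M)$?*

*Does the answer depend on the structure of the class, on randomization, or on the freedom to choose when to switch?*

Three obstacles are absent from bandits. The agent must navigate to the actions it wants to test, using transitions it does not know. The constant $K(M)$ is discontinuous in $M$, and there may be several optimal recurrent classes. Finally, a single randomized policy can use the state as a clock and explore at several widely separated times, so the bandit lower bound does not transfer.

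**Contributions.** We prove the following.

- **(Upper Bound)** For any $\beta(T)=\omega(\log\log T)$, our anytime algorithm BARL attains $K(M)$ with $\beta(T)$ static batches and one deterministic policy per batch. If $T$ is known, a constant number of policies suffices.
- **(Arbitrary Classes)** On any class of communicating MDPs, BARL matches the leading constant of any given learner with logarithmic regret.
- **(Lower Bound)** If $K(M)>0$, then $\omega(\log\log T)$ switches are necessary, even for randomized policies and a learner that sees all data immediately. Up to a constant factor, we also determine the worst-case number of deterministic switches needed for regret $(1+\varepsilon)K(M)\log T$.

## 2 Preliminaries

We review related work, then give the model, its basic properties and our notation.

### 2.1 Previous Results

**Batched MAB.** Perchet et al. (2016) and Gao et al. (2019) studied regret orders under a batch constraint. Ren et al. (2024) attained the optimal constant in linear bandits with asymptotically three batches. These works assume that $T$ is known. The closest work to ours is Jin et al. (2021). From it we borrow slowly accelerating epochs with a reserved fallback step, and the observation that a long batch must be paid for by earlier exploration.

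**Asymptotically Optimal RL.** Burnetas & Katehakis (1997) and Ok et al. (2018) treated ergodic MDPs. Graves & Lai (1997) treated controlled chains under recurrence assumptions, running control laws in blocks with $o(\log T)$ switches. Boone & Maillard (2025) introduced the navigation constraints for communicating MDPs that appear in (3). The pattern of estimating, testing and then committing appears in Lattimore & Szepesvári (2017) and Dong & Ma (2023).

**Low-Switching RL.** UCRL2 has logarithmic regret with $\mathcal O(SA\log T)$ switches (Jaksch et al., 2010). In episodic MDPs, Bai et al. (2019) obtained $\widetilde{\mathcal O}(\sqrt T)$ regret with order $\log T$ switches, and Qiao et al. (2022) reduced this to order $\log\log T$ for known $T$. None of these gives the optimal constant. We know of no earlier anytime algorithm for communicating MDPs with logarithmic regret and $\mathcal O(\log\log T)$ switches.

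### 2.2 Communicating MDPs

Let $\mathcal X$ be the set of $SA$ state-action pairs, and let $x_t=(s_t,a_t)$. In $M=(r_x,p_x)_{x\in\mathcal X}$, pair $x$ yields a reward with mean $r_x$ and an independent next state with law $p_x$. The initial state $s_1$ is fixed. The known class $\mathcal M$ consists of *communicating* MDPs, in which every state can be reached from every other.

Rewards have densities $\exp(y\theta-b(\theta))$ with respect to a fixed measure, where $\theta\in\mathbb R$ and $0<b''\le V$. They are therefore sub-Gaussian, and Gaussian and Bernoulli rewards are included. For $r'=b'(\theta')$, the divergence

$$\mathrm{kl}(r,r')=\sup_\theta\{(\theta-\theta')r-b(\theta)+b(\theta')\}\ge(r-r')^2/(2V)$$

is also defined when $r$ is an empirical mean. With the convention $0\cdot\infty=0$, put

$$\mathrm{KL}_x(M,M')=\mathrm{kl}(r_x,r'_x)+\mathrm{KL}(p_x\|p'_x),\qquad \mathcal I(\mu;M,M')=\sum_x\mu_x\mathrm{KL}_x(M,M').$$

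A *flow* of $M$ is a vector $\mu\in\mathbb R_+^{\mathcal X}$ with $\sum_a\mu_{s,a}=\sum_x\mu_xp_x(s)$ for all $s$. Write $|\mu|=\sum_x\mu_x$. Then $g(M)$ is the maximum of $\sum_x\mu_xr_x$ over flows with $|\mu|=1$ (Puterman, 1994). Let $\mathcal X^*$ be the union of the supports of the maximizers.

By strict complementarity in linear programming (Goldman & Tucker, 1956), there is a function $h$ on states such that

$$\Delta_{s,a}:=g(M)+h(s)-r_{s,a}-p_{s,a}h$$

is zero on $\mathcal X^*$ and positive elsewhere. Telescoping gives

$$\sum_{t\le T}y_t=Tg(M)-\sum_{t\le T}\Delta_{x_t}+\xi_T+\mathcal O(1),\tag{2}$$

where $\xi$ is a martingale with sub-Gaussian increments. Thus $R_T=\sum_x\Delta_x\mathbb E N_x(T)+\mathcal O(1)$, where $N_x(T)$ counts the visits to $x$.

The cost of a flow is $\mathrm{cost}_M(\mu)=\sum_x\mu_x(g(M)-r_x)=\sum_x\mu_x\Delta_x$. Call $M'\in\mathcal M$ *confusing* if it equals $M$ on $\mathcal X^*$ and $g(M')>g(M)$. Define

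$$K(M)=\inf\{\mathrm{cost}_M(\mu):\ \mu\text{ a flow},\ \mathcal I(\mu;M,M')\ge1\text{ for all confusing }M'\}.\tag{3}$$

This is the program of Boone & Maillard (2025), with confusing models described through their optimal average reward. Appendix C proves (1) for this form.

Let $\|M-M'\|=\max_x(|r_x-r'_x|+\|p_x-p'_x\|_1)$, and let $\|\cdot\|_*$ restrict the maximum to $\mathcal X^*$. A *box* around $M$ is a set $\{M':r'_x\in J,\ p'_x\ge\eta p_x\text{ for all }x\}$. Here $0<\eta<1$, and $J$ is a compact interval of means with every $r_x$ in its interior. All members of a box are communicating.

The class $\mathcal M$ is *tame* if for each $M\in\mathcal M$ and each box around it there are $C,\alpha>0$ with the following property. Every $M'\in\mathcal M$ in the box is within distance $C\|M'-M\|_*^\alpha$ of a member of $\mathcal M$ that equals $M$ on $\mathcal X^*$. The communicating members of either of the following form a tame class (Appendix B):

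- any product set $\prod_x\mathcal P_x$, including the full tabular class;
- any closed semialgebraic set in the coordinates $(r,p)$, including factored, Lipschitz and linear mixture MDPs.

A *policy* is a stationary rule $\pi(a|s)$. It is *unichain* if under it some state is reachable from all states. It then has a unique stationary law $\nu^\pi_M$ on pairs, and its *gain* is $\sum_x\nu^\pi_M(x)r_x$. It is *optimal* if this gain is $g(M)$.

**Proposition 1.** *Fix a communicating $M$.*

*(a) Every flow is a nonnegative combination of at most $SA$ laws $\nu_M^\pi$ with $\pi$ deterministic and unichain. Each pair $x$ has such a policy $\pi_x$ with $\nu_M^{\pi_x}(x)>0$.*

*(b) For any learner, some flow $\mu\ge\mathbb EN(T)$ has $|\mu|\le T+\mathcal O(1)$.*

*(c) The functions $g$ and $\mathrm{KL}_x(M,\cdot)$ are Lipschitz on each box. Each set $\{M':\max_x\mathrm{KL}_x(M,M')\le z\}$ lies in a box.*

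*(d) Let $\widehat M$ have the same transition supports as $M$, with $\|\widehat M-M\|\le\delta$ small enough. For every unichain $\pi$, we have $\nu^\pi_{\widehat M}=(1\pm C\delta)\nu^\pi_M$ entrywise. For every $M'$, the two divergences below are both infinite or satisfy*

$$|\mathrm{KL}_x(\widehat M,M')-\mathrm{KL}_x(M,M')|\le C\delta\,(1+\mathrm{KL}_x(M,M')).$$

*(e) $K(M)<\infty$.*

The proof is in Appendix A.

### 2.3 Notations

A learner chooses a policy $\pi_t$ from the history and its own randomness. The action $a_t$ is then drawn afresh from $\pi_t(\cdot|s_t)$. Let $\mathrm{Sw}_T$ be the number of rounds $2\le t\le T$ with $\pi_t\ne\pi_{t-1}$. A *deployment* is a maximal run of one policy.

On a *static grid*, the batch endpoints are fixed in advance. Each batch runs one policy, chosen from the data of earlier batches. Constants $C$ and asymptotic notation may depend on $M$ and $\mathcal M$. A quantity is *negligible* if it is $\mathcal O(u^{-m})$ for every $m$, where $u$ is the epoch parameter below.

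## 3 The Proposed Algorithm

### 3.1 Overview

BARL carries two objects from one epoch to the next: a model estimate $\widehat M$ and a deterministic policy, the *champion*. It never tries to identify $\mathcal X^*$ or to estimate $K(M)$. It only tests whether the optimal average reward could exceed the champion's gain by more than a small tolerance. This question is stable under perturbation and is unaffected by ties.

> **Algorithm 1: Batched Anytime Reinforcement Learning (BARL)**
>
> Run a fixed deterministic policy for $t_0$ rounds. Start with no champion.
>
> **for** epoch $j=1,2,\dots$ **do**
>
> - **Step I:** planned exploration;
> - **Step II:** evaluation and test;
> - **Step III:** repair, if the test fails;
> - **Step IV:** exploitation until round $t_j$.

Epoch $j$ ends at $t_j=\lceil e^{u_j}\rceil$. The inputs are the numbers $u_j$ and integers $n_j\to\infty$, satisfying

$$\sqrt{u_j}\le d_j:=u_j-u_{j-1}\le u_{j-1},\qquad 2SA\le n_j\le\log u_j.\tag{4}$$

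Steps I–III last $\mathcal O(u_j^2)$ rounds, and we take $u_0$ large enough that they fit in every epoch.

The last input is an *exhaustion* $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ with union $\mathcal M$. For tame classes we take $\mathcal M_n=\mathcal M$. Define

$$\gamma_n=1/\log n,\qquad \mathrm{Alt}_n(v)=\{M'\in\mathcal M_n:g(M')>v\}.$$

### 3.2 Detailed Design

We drop the index $j$. If there is no champion, Steps I and II run a fixed deterministic policy and the test fails.

**Step I.** This step has $2n^2$ batches of length $\lceil d/n\rceil$. A *plan* $w$ assigns nonnegative multiples of $1/n$ to the deterministic policies that are unichain in $\widehat M$. It must satisfy three conditions:

- at most $2SA$ weights are nonzero;
- $|w|=\sum_\pi w_\pi\le2n$;
- the flow $\widehat\mu_w=\sum_\pi w_\pi\nu^\pi_{\widehat M}$ is positive on every pair.

Plans exist by Proposition 1(a), and there are finitely many. A plan is *informative* if

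$$\mathcal I(\widehat\mu_w;\widehat M,M')\ge1+1/n\quad\text{for all }M'\in\mathrm{Alt}_n(g(\widehat M)+2\gamma_n).\tag{5}$$

Choose an informative plan minimizing $\mathrm{cost}_{\widehat M}(\widehat\mu_w)$, or any plan if none is informative. Run each $\pi$ for $nw_\pi$ consecutive batches. Let $N$ and $\widetilde M$ be the counts and the empirical model of these runs. The remaining batches run the champion.

**Purpose.** Long runs of unichain policies realize any flow without feedback. This handles navigation.

**Step II.** Run the champion for one batch of length $\lceil u^2\rceil$, and let $\bar g$ be its average reward. The test passes if $\min_xN_x\ge u^{1/3}$, the model $\widetilde M$ is communicating, and

$$\mathcal I(N;\widetilde M,M')\ge d+\sqrt d\quad\text{for all }M'\in\mathrm{Alt}_n(\bar g+4\gamma_n).\tag{6}$$

If it passes, set $\widehat M\leftarrow\widetilde M$.

**Purpose.** A suboptimal champion passes with probability at most $e^{-d-1}$ in late epochs. These probabilities multiply across epochs, so each epoch pays only for the increment $d$ of $\log t$.

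**Step III.** This step has $A^S$ batches of length $\lceil u^2\rceil$. If the test passed, they all run the champion. Otherwise, run every deterministic policy for one batch and let $\widehat M$ be the empirical model of this step. If all pairs were visited and $\widehat M$ is communicating, the new champion is a deterministic unichain optimal policy of $\widehat M$. Otherwise there is no champion.

**Purpose.** A repair is expensive, but its expected total number is finite.

**Step IV.** Run the champion until $t_j$, or a fixed deterministic policy if there is none.

**Purpose.** This batch contains almost all rounds of the epoch and costs $\mathcal O(1)$ regret.

**Randomized version.** In Step I, replace the policies of the plan by the single policy $\pi(a|s)\propto\widehat\mu_w(s,a)$, run for $n|w|$ batches. In a repair, use the uniform policy throughout.

## 4 Main Results

We state the guarantees of BARL and then the matching lower bounds.

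### 4.1 Upper Bound

In Theorems 2–4, the class $\mathcal M$ is tame and the bounds hold for every $M\in\mathcal M$.

**Theorem 2** (Batch Complexity and Regret). *Let $\beta(T)/\log\log T\to\infty$. For suitable inputs, BARL runs deterministic policies on a static grid with at most $\beta(T)$ batches up to every large $T$, and $R_T/\log T\to K(M)$.*

**Theorem 3** (Switches). *Let $0<\varepsilon\le1$. For suitable inputs, BARL satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le(1+\varepsilon)K(M),\qquad \mathbb E\,\mathrm{Sw}_T\le\frac{5SA}{\varepsilon}\log\log T+\mathcal O(1).$$

*For the randomized version, $5SA$ is replaced by $3$.*

**Theorem 4** (Known Horizon). *If $T$ is known, regret at most $(K(M)+o(1))\log T$ is attainable with at most $2A^S+2SA+2$ deterministic deployments. With randomized policies, five deployments suffice, and only three are used with probability tending to one.*

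**Theorem 5** (Arbitrary Classes). *Let $\mathcal M$ be any class of communicating MDPs. Let $(\mathcal L_T)$ be any learners, where $\mathcal L_T$ may know $T$ and switch at every round. Suppose that*

$$f(M)=\limsup_{T\to\infty}R_T(\mathcal L_T)/\log T$$

*is finite for every $M\in\mathcal M$. For a suitable exhaustion, the upper bounds of Theorems 2–4 hold with $f$ in place of $K$.*

**Comparison with Previous Work.** Theorem 2 attains the constant of Boone (2025) with exponentially fewer switches than the bound for UCRL2. For $S=1$, it removes both the iterated logarithm and the assumption of a unique best arm from Jin et al. (2021). To our knowledge, attainability on general semialgebraic classes of communicating MDPs is new even with unlimited switching. Theorem 5 applies whether or not (3) is attainable.

### 4.2 Lower Bound

The learners here may see all data immediately and switch at any time.

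**Theorem 6.** *Let an anytime learner be consistent on an arbitrary class $\mathcal M$, and let $c>0$. If $\mathbb E\,\mathrm{Sw}_T\le c\log\log T$ on $M\in\mathcal M$ for infinitely many $T$, then*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\Big(1+\frac1{2\kappa c}\Big)K(M),$$

*where $\kappa=S+1$ in general and $\kappa=1$ if the policies are deterministic.*

By (3), $K(M)>0$ whenever some confusing model has finite divergences. In the full tabular class with Gaussian rewards, this holds whenever $\mathcal X^*\neq\mathcal X$. Theorems 2 and 6 together give the criterion stated in the abstract.

**Theorem 7.** *Let $m=S(A-1)-1\ge1$. There are a product class and a member $M$ with $K(M)>0$ for which, with deterministic policies, the factor in Theorem 6 improves to $1+m/(2c)$.*

A factor $1+\varepsilon$ therefore requires $c\ge m/(2\varepsilon)$, which matches Theorem 3 up to a universal constant.

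## 5 Theoretical Analysis

This section proves the upper bounds. The lower bounds are proved in Appendix C.

### 5.1 Analysis of Batch Complexity

For Theorem 2, take

$$n_j=\Big\lfloor\min\Big\{\log u_{j-1},\ \inf_{T>t_{j-1}}\Big(\frac{\beta(T)}{\log\log T}\Big)^{1/4}\Big\}\Big\rfloor,\qquad u_j=(1+1/n_j)u_{j-1}.$$

For large $u_0$, condition (4) holds, and $n_j$ is nondecreasing and unbounded. If $t_{j-1}<T\le t_j$, then $\log\log T\ge\log u_{j-1}\ge j/(2n_j)$. For large $j$, the number of batches is therefore at most

$$1+j(2n_j^2+A^S+2)\le n_j^4\log\log T\le\beta(T).$$

For Theorem 3, take $u_j=(1+\varepsilon)^ju_0$ and $n_j=\lfloor\log u_j\rfloor$. At most $1+\log\log T/(\varepsilon\log2)$ epochs begin by time $T$. An epoch without repair has at most $2SA+1$ switches, or two in the randomized version. An epoch with repair has $\mathcal O(1)$ switches. Lemmas 5 and 6 below show that the repair probabilities are summable, which gives the stated bounds.

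### 5.2 Analysis of Regret

Define

$$K_n(M)=\inf\{\mathrm{cost}_M(\mu):\mu\text{ a flow},\ |\mu|\le n,\ \mathcal I(\mu;M,M')\ge1\ \ \forall M'\in\mathrm{Alt}_n(g(M)+\gamma_n)\},$$

and let $\overline K=\limsup_nK_n(M)$. The next two lemmas, proved in Appendix B, are the only places where the class matters.

**Lemma 1.** *If $\mathcal M$ is tame and $\mathcal M_n=\mathcal M$, then $\overline K\le K(M)$.*

**Lemma 2.** *In the setting of Theorem 5, some exhaustion gives $\overline K\le f(M)$ for all $M\in\mathcal M$.*

From now on $\overline K<\infty$. Let $q_j$ be the probability that Step IV of epoch $j$ has no optimal champion. Call an epoch *good* if it starts with an optimal champion and with $\|\widehat M-M\|\le\delta:=u^{-1/8}$.

*Proof of Theorems 2–5.* We bound the expected sum of $\Delta_{x_t}$ in epoch $j$, using Lemmas 3–6 below.

- A run of an optimal champion costs $\mathcal O(1)$ whatever its length, by Lemma 3(a).
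- Step IV costs $\mathcal O(1+t_jq_j)=\mathcal O(1)$, by Lemma 4.
- Steps I–III last $\mathcal O(u_j^2)$ rounds. By Lemmas 5 and 6, their contribution is negligible on the event that the epoch is not good, and so is the cost of repair.
- In a good epoch, the plan costs at most $(\overline K+o(1))d_j$, by Lemma 6.

Since $d_j\to\infty$, summing over epochs gives, for $t_{j-1}<T\le t_j$,

$$R_T\le(\overline K+o(1))u_j\le(\overline K+o(1))\frac{u_j}{u_{j-1}}\log T.$$

With Section 5.1, Lemma 1 and (1), this proves Theorems 2 and 3.

For Theorem 4, set $u=d=\log T$ and $n=\lfloor\log u\rfloor$. First perform a repair with batches of length $\lceil\sqrt u\rceil$, at cost $\mathcal O(\sqrt u)$. Then run one epoch until $T$. By Lemma 3(a),(b) and Proposition 1(d), this epoch is good except with negligible probability. The proof of Lemma 4 bounds the error probability in Step IV by $e^{-u-1}+e^{-2u}$, and Lemma 6 applies unchanged. The deployments are those of the first repair, the plan, the champion, a possible second repair, and its champion.

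Theorem 5 follows by using Lemma 2 in place of Lemma 1. ∎

We need the following concentration bounds, proved in Appendix A. They hold conditionally on any past.

**Lemma 3.** *Consider $\ell$ rounds with counts $N$ and empirical model $\widetilde M$.*

*(a) Suppose the rounds use one policy $\pi$, under which some state is hit from every state in expected time at most $H$, where $H\ge1$. Then $|\mathbb EN_x-\ell\nu_M^\pi(x)|\le CH$ and*

$$\mathbb P(|N_x/\ell-\nu_M^\pi(x)|\ge z)\le Ce^{-\ell z^2/(CH^2)}.$$

*The same tail bound holds for the difference between the average reward and the gain.*

*(b) For any way of playing, $\mathbb P(\min_xN_x\ge m,\ \|\widetilde M-M\|>z)\le C\ell e^{-mz^2/C}$.*

*(c) For any way of playing and $z\ge1$, $\mathbb P(\mathcal I(N;\widetilde M,M)\ge z)\le(C\ell z)^Ce^{-z}$.*

Almost surely, every transition of an empirical model is possible in $M$. Hence a champion is always unichain in $M$, and an empirical model close enough to $M$ has the same supports as $M$.

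**Lemma 4.** *$q_j=\mathcal O(e^{-u_j})$.*

*Proof.* There are finitely many deterministic unichain policies. So for some $\eta>0$, each suboptimal one has gain at most $g(M)-\eta$. Step IV can lack an optimal champion in two ways.

First, a repair may fail to produce one. A repair runs every $\pi_x$, or the uniform policy. By Lemma 3(a),(b), its model is within any fixed distance of $M$, except with probability $Cu^2e^{-u^2/C}\le e^{-2u}$. If that distance is small enough, Proposition 1(d) shows that the new champion is optimal.

Second, a suboptimal champion may pass the test. Except with probability $Ce^{-u^2/C}$, it has $\bar g\le g(M)-\eta/2$. For large $j$ this puts $M$ itself in $\mathrm{Alt}_n(\bar g+4\gamma_n)$, so passing requires $\mathcal I(N;\widetilde M,M)\ge d+\sqrt d$. Lemma 3(c) and $\sqrt u\le d\le u$ bound the total probability of passing by $e^{-d-1}$.

Thus $q_j\le e^{-d_j-1}q_{j-1}+e^{-2u_j}$ for large $j$. Equivalently,

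$$e^{u_j}q_j\le e^{-1}e^{u_{j-1}}q_{j-1}+e^{-u_j},$$

so $e^{u_j}q_j$ is bounded. ∎

**Lemma 5.** *Epoch $j$ is good except with negligible probability.*

*Proof.* Lemma 4 handles the champion. The estimate comes from a passed test or a repair in epoch $j-1$. In the first case every count is at least $u_{j-1}^{1/3}$ by design. In the second case this holds except with negligible probability, by Lemma 3(a). Now apply Lemma 3(b) with $z=u_j^{-1/8}$, using $u_j\le2u_{j-1}$. ∎

**Lemma 6.** *Conditionally on the start of a good epoch, the plan has expected cost at most $(\overline K+o(1))d$, and the test fails with negligible probability.*

*Proof.* Take $j$ large. Then $\widehat M$ and $M$ have the same unichain policies. For a plan $w$, put $\mu_w=\sum_\pi w_\pi\nu_M^\pi$. Proposition 1(c),(d) gives

$$|g(\widehat M)-g(M)|\le C\delta\le\gamma_n,\qquad|\mathrm{cost}_{\widehat M}(\widehat\mu_w)-\mathrm{cost}_M(\mu_w)|\le C\delta n.\tag{7}$$

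For every $M'$, unless both terms on the left are infinite, it also gives

$$|\mathcal I(\widehat\mu_w;\widehat M,M')-\mathcal I(\mu_w;M,M')|\le C\delta\,(n+\mathcal I(\mu_w;M,M')).\tag{8}$$

Note that $\delta n=o(1/n)$.

*A cheap informative plan exists.* Take $\mu$ feasible for $K_n(M)$ with cost at most $\overline K+o(1)$, and decompose it by Proposition 1(a). Multiply the weights by $1+2/n$, round them up to multiples of $1/n$, and add $1/n$ to each $\pi_x$. The result is a plan $w'$ with

$$\mu_{w'}\ge(1+2/n)\mu,\qquad\mathrm{cost}_M(\mu_{w'})\le\overline K+o(1).$$

By (7), the alternatives in (5) are among those in the definition of $K_n(M)$. By (8), $w'$ is informative. Hence the chosen plan $w$ is informative, and (7) and (8) give

$$\mathrm{cost}_M(\mu_w)\le\overline K+o(1),\qquad\mathcal I(\mu_w;M,M')\ge1+\tfrac1{2n}\quad\forall M'\in\mathrm{Alt}_n(g(\widehat M)+2\gamma_n).\tag{9}$$

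*The plan is realized.* Each policy in the plan runs for between $dw_\pi$ and $(d+n)w_\pi$ rounds, and $dw_\pi\ge\sqrt u/\log u$. Apply Lemma 3(a) with $H=\mathcal O(1)$. It gives the claimed expected cost and, except with negligible probability,

$$N_x\ge(1-C\delta)\,d\,\mu_w(x)\ge d/(Cn)\ge u^{1/3}\quad\text{for all }x.\tag{10}$$

In the randomized version, the policy has stationary law $\widehat\mu_w/|w|$ in $\widehat M$, and hence $(1\pm C\delta)\mu_w/|w|$ in $M$. These entries and all action probabilities are at least $1/(Cn^2)$. So Lemma 3(a) applies with $H\le Cn^{2S}$, which is polylogarithmic in $u$, and the same conclusions follow.

*The test passes.* By (10) and Lemma 3, except with negligible probability we also have $\|\widetilde M-M\|\le\delta$ and $\bar g\ge g(M)-\gamma_n$. Then $\widetilde M$ is communicating, and $\bar g+4\gamma_n\ge g(\widehat M)+2\gamma_n$. So (9) covers every $M'$ in (6). Proposition 1(d), (9) and (10) yield

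$$\mathcal I(N;\widetilde M,M')\ge(1-C\delta)\,d\,\big(1+\tfrac1{2n}-C\delta n\big)\ge d+\sqrt d.\qquad∎$$

## 6 Conclusion

On tame classes of communicating MDPs with $K\not\equiv0$, anytime asymptotic optimality takes exactly $\omega(\log\log T)$ policy switches. Randomized policies and adaptive switching times do not change this threshold, while a known horizon reduces it to a constant. Our guarantees are asymptotic: the lower-order terms can be very large, and we do not claim that (5) and (6) can be evaluated efficiently. Adding useful finite-time bounds remains open.

## References

Bai, Y., Xie, T., Jiang, N., and Wang, Y.-X. Provably efficient Q-learning with low switching cost. In *Proc. NeurIPS*, 2019.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Boone, V. Asymptotically optimal regret in communicating Markov decision processes. *arXiv:2505.18064*, 2025.

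Boone, V. and Maillard, O.-A. The regret lower bound for communicating Markov decision processes. *arXiv preprint*, 2025.

Burnetas, A. N. and Katehakis, M. N. Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research*, 22(1), 1997.

Dong, K. and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. In *Proc. ICLR*, 2023.

Freidlin, M. I. and Wentzell, A. D. *Random Perturbations of Dynamical Systems*. Springer, 1984.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. Batched multi-armed bandits problem. In *Proc. NeurIPS*, 2019.

Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

Goldman, A. J. and Tucker, A. W. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton, 1956.

Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

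Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

Jin, T., Tang, J., Xu, P., Huang, K., Xiao, X., and Gu, Q. Almost optimal anytime algorithm for batched multi-armed bandits. In *Proc. ICML*, 2021.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *Proc. AISTATS*, 2017.

Ok, J., Proutiere, A., and Tranos, D. Exploration in structured reinforcement learning. In *Proc. NeurIPS*, 2018.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *The Annals of Statistics*, 44(2), 2016.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Qiao, D., Yin, M., Min, M., and Wang, Y.-X. Sample-efficient reinforcement learning with loglog(T) switching cost. In *Proc. ICML*, 2022.

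Ren, X., Jin, T., and Xu, P. Optimal batched linear bandits. In *Proc. ICML*, 2024.

## A Inequalities for Communicating MDPs

*Proof of Proposition 1.* (a) Let $\mu\neq0$ be a flow. At each state that $\mu$ charges, choose an action that $\mu$ charges. These states form a closed set, so they contain a recurrent class. Outside that class, follow shortest paths to it. This defines a deterministic unichain $\pi$ with $\nu_M^\pi$ supported within the support of $\mu$. Subtracting the largest possible multiple of $\nu_M^\pi$ shrinks the support, so at most $SA$ subtractions exhaust $\mu$. For $\pi_{(s,a)}$, play $a$ at $s$ and follow shortest paths to $s$ elsewhere.

(b) After round $T$, follow shortest paths until the state is $s_1$. This takes $\mathcal O(1)$ expected rounds. The extended trajectory enters and leaves each state equally often, so its expected counts form a flow.

(c) Let $M'$ be in a box, and normalize its function $h'$ to have minimum zero. Since $\Delta'\ge0$, we have $p'_{s,a}(s')h'(s')\le h'(s)+C$. Following transitions of $M$ from a minimizer bounds $h'$ uniformly on the box. Averaging $\Delta'\ge0$ over an optimal flow of any $M''$ gives

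$$g(M'')\le g(M')+(1+\|h'\|_\infty)\|M''-M'\|.$$

So $g$ is Lipschitz on the box. The divergences are smooth there.

For the last claim, $\mathrm{kl}(r_x,b'(\theta'))$ is strictly convex in $\theta'$ with minimum at the parameter $\theta_x$ of $r_x$. Hence

$$|\theta'-\theta_x|\le C(1+\mathrm{kl}(r_x,b'(\theta'))).\tag{11}$$

Also, $p_x(s)\log(1/p'_x(s))\le\mathrm{KL}(p_x\|p'_x)+\log S$.

(d) By the Markov chain tree formula (Freidlin & Wentzell, 1984), the stationary probability of $s$ is proportional to the sum, over spanning trees directed to $s$, of the products of their $S-1$ transition probabilities. Each transition probability changes by a factor $1\pm C\delta$, which proves the first claim.

For the same reason, the cross-entropy $\sum_sp_x(s)\log(1/p'_x(s))$ changes by a factor $1\pm C\delta$, while the entropy changes by $\mathcal O(\delta)$. For rewards, use (11) in the identity

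$$\mathrm{kl}(\widehat r_x,r'_x)-\mathrm{kl}(r_x,r'_x)=\mathrm{kl}(\widehat r_x,r_x)+(\widehat r_x-r_x)(\theta_x-\theta'_x).$$

(e) Suppose $M'$ equals $M$ on $\mathcal X^*$ and is close to $M$. Since $\Delta>0$ off $\mathcal X^*$, we still have $g(M)+h(s)\ge r'_x+p'_xh$ for all $x=(s,a)$. Hence $g(M')\le g(M)$. So confusing models are bounded away from $M$, and a large multiple of an everywhere positive flow is feasible in (3). ∎

*Proof of Lemma 3.* (a) Let $F$ be a bounded function on pairs. Let $\psi(s)$ be the expected sum of $F-\nu_M^\pi F$ from $s$ until the distinguished state is hit. Then $\|\psi\|_\infty\le CH$, and $\psi$ solves the Poisson equation. Hence $\sum_{t\le\ell}(F(x_t)-\nu_M^\pi F)$ is $\mathcal O(H)$ plus a martingale with increments $\mathcal O(H)$. Apply Azuma's inequality. Reward noise adds a sub-Gaussian martingale.

For (b) and (c), give each pair an i.i.d. list of rewards and an independent i.i.d. list of next states, read in order.

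(b) Apply Hoeffding's inequality and a union bound over prefix lengths.

(c) For each of the $2SA$ lists, let $Y$ be the maximum over $k\le\ell$ of $k$ times the divergence from the empirical estimate of the first $k$ entries to the truth. Chernoff's bound for rewards and the method of types for transitions give

$$\mathbb P(Y\ge y)\le2(\ell+1)^{S+1}e^{-y}.$$

The variables $Y$ are independent. Their sum is therefore stochastically dominated by $2SA\log(2(\ell+1)^{S+1})$ plus a sum of $2SA$ standard exponentials. The latter sum exceeds $y\ge0$ with probability at most $(1+y)^{2SA}e^{-y}$. ∎

## B Missing Proofs of the Upper Bound

*Examples of tame classes.* In a product class, replace the components of $M'$ on $\mathcal X^*$ by those of $M$. The result stays in the box and in the class.

In a closed semialgebraic class, the intersection $\mathcal Z$ with a box is compact and semialgebraic. Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7) states that continuous semialgebraic functions $F_1,F_2$ on $\mathcal Z$ with $F_1^{-1}(0)\subseteq F_2^{-1}(0)$ satisfy $|F_2|\le C|F_1|^\alpha$ for some $C,\alpha>0$. Take $F_1(M')=\|M'-M\|_*$, and let $F_2$ be the distance to $F_1^{-1}(0)$.

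*Proof of Lemma 1.* Fix $\eta>0$. Scale a nearly optimal solution of (3) and add a small positive flow. This gives an everywhere positive flow $\mu$ of cost at most $(1+\eta)K(M)+\eta$, with $\mathcal I(\mu;M,M'')\ge1+\eta$ for every confusing $M''$.

Let $\mu^*$ be a zero-cost flow with $|\mu^*|=1$ and support $\mathcal X^*$. The flow $\mu+(n/2)\mu^*$ has the same cost as $\mu$. It suffices to show that it is feasible for $K_n(M)$ when $n$ is large.

Its mass is at most $n$. Suppose that some $M'$ with $g(M')>g(M)+\gamma_n$ violates the constraint. Since $\mu$ is positive, $M'$ lies in a box independent of $n$. Pinsker's inequality and the quadratic bound on $\mathrm{kl}$ give $\|M'-M\|_*=\mathcal O(n^{-1/2})$.

Tameness provides $M''\in\mathcal M$ that equals $M$ on $\mathcal X^*$, with

$$\|M''-M'\|=\mathcal O(n^{-\alpha/2})=o(\gamma_n).$$

Apply Proposition 1(c) on a slightly larger box. For large $n$, the model $M''$ is confusing and $\mathcal I(\mu;M,M'')<1+\eta$. This is a contradiction. ∎

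*Proof of Lemma 2.* Let $\bar y_H$ be the average reward of $\mathcal L_H$ over its $H$ rounds. Define $\mathcal M_n$ as the set of $M'\in\mathcal M$ such that

$$\mathbb P_{M'}\Big(\bar y_H\le g(M')-\frac1{4\log H}\Big)\le\frac{\log^3H}H\quad\text{for all }H\ge\max\{2,\lfloor n/2\rfloor\}.$$

In (2), apply Markov's inequality to the sum of gaps and Azuma's inequality to $\xi_H$. For each fixed $M'$, the probability above is $\mathcal O(\log^2H/H)$. So these sets exhaust $\mathcal M$.

Fix $M$ and take $H=\lfloor n/2\rfloor$ with $n$ large. Let $E=\{\bar y_H\le g(M)+1/(4\log H)\}$. By (2), $\mathbb P_M(E)\to1$. Since $\gamma_n\ge1/(2\log H)$, every $M'\in\mathrm{Alt}_n(g(M)+\gamma_n)$ has $\mathbb P_{M'}(E)\le\log^3H/H$.

The chain rule and data processing, used as in Garivier et al. (2019), give

$$\mathcal I(\mathbb E_MN(H);M,M')\ge\mathbb P_M(E)\log\frac H{\log^3H}-\log2=(1-o(1))\log H,$$

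uniformly over these $M'$. Enlarge $\mathbb E_MN(H)$ to a flow by Proposition 1(b), and divide by the right side. The result is feasible for $K_n(M)$ and costs at most $f(M)+o(1)$. ∎

## C Proof of the Lower Bound

Fix a consistent anytime learner and $M\in\mathcal M$. We allow real times, with $N(T)=N(\lfloor T\rfloor)$. Fix $W>0$ and put $B=e^W$. For $\mathcal Y\subseteq\mathcal X\setminus\mathcal X^*$, let $\zeta$ be the first round after $T$ at which a pair of $\mathcal Y$ is played. Define

$$\rho_{\mathcal Y}(T)=\frac{\mathbb E\log\min\{\zeta,T^B\}}{\log T}\in[1,B].$$

The proof needs three lemmas. The first shows that a pause in exploration must be paid for in advance.

**Lemma 7.** *Let $M'$ be confusing, have finite divergences, and equal $M$ outside $\mathcal Y$. Then*

$$\mathcal I(\mathbb EN(T);M,M')\ge(\rho_{\mathcal Y}(T)-o(1))\log T.\tag{12}$$

*Moreover, for $\mathcal Y=\mathcal X\setminus\mathcal X^*$,*

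$$R_T\ge(\rho_{\mathcal Y}(T)K(M)-o(1))\log T.\tag{13}$$

*In particular, (1) holds.*

*Proof.* Let $\tau=\min\{\zeta-1,\lfloor T^B\rfloor\}$ and $Z=1+\sum_{t\le\tau}\Delta'_{x_t}$, where primes refer to $M'$. Then $\tau$ is a bounded stopping time when the history at time $t$ includes the choice of $x_{t+1}$. The rounds in $(T,\tau]$ contribute no divergence. So the chain rule and the Donsker–Varadhan inequality give

$$\mathbb E_M\log Z\le\mathcal I(\mathbb E_MN(T);M,M')+\log\mathbb E_{M'}Z.$$

Consistency makes the last term $o(\log T)$.

For $x=(s,a)\in\mathcal X^*$,

$$\Delta'_x=g(M')-g(M)+(h'-h)(s)-p_x(h'-h).$$

For other pairs this holds up to a bounded error. Under $M$, with probability $1-o(1)$, at most $\sqrt T$ rounds up to $T^B$ use such pairs. Telescoping and Azuma's inequality, with a union bound over the values of $\tau$, give $Z\ge\tau(g(M')-g(M))/2$ with probability $1-o(1)$. Since $Z\ge1$ and $\log\tau\le B\log T$, this proves (12).

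Suppose (13) fails by a fixed margin along a subsequence. Then $R_T/\log T$ is bounded there. Pass to a further subsequence on which $\rho_{\mathcal Y}(T)\to\rho$ and $\mathbb EN_x(T)/\log T$ converges for each $x\notin\mathcal X^*$.

The flows project onto a closed polyhedral cone in these coordinates. By Proposition 1(b), the limit is therefore the projection of a flow $\mu$. By (12), $\mu/\rho$ satisfies every constraint of (3) with finite divergences. Adding an arbitrarily small positive flow satisfies the others. Thus $\lim R_T/\log T=\mathrm{cost}_M(\mu)\ge\rho K(M)$, a contradiction. ∎

The second lemma limits what one policy can do by using the state as a clock. It is a quantitative form of the principle that a finite chain has finitely many time scales (Freidlin & Wentzell, 1984).

**Lemma 8.** *Run a policy $\pi$ from any state, and let $\tau\ge1$ be the first round that uses a pair outside $\mathcal X^*$. There is a set $\Lambda_\pi$ of at most $S$ positive numbers, independent of the starting state, such that for all $L\ge3$,*

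$$\mathbb P\big(\tau<\infty\text{ and }\tau\notin[\ell/L,\ell L]\text{ for all }\ell\in\Lambda_\pi\big)\le C/L.$$

*Here $C$ depends only on $S$.*

*Proof.* Let $Q(s,s')=\sum_{a:(s,a)\in\mathcal X^*}\pi(a|s)p_{s,a}(s')$, and let $I$ be the identity matrix. For $\lambda>0$, Cramer's rule gives

$$\phi(\lambda):=\mathbb E(1+\lambda)^{-\tau}=\big[(\lambda I+I-Q)^{-1}(I-Q)\mathbf 1\big]_s=\frac{U(\lambda)}{D(\lambda)}.$$

Here $D(\lambda)=\det(\lambda I+I-Q)=\sum_kD_k\lambda^k$ and $U(\lambda)=\sum_kU_k\lambda^k$ have degree at most $S$.

Each $D_k$ is a sum of principal minors of $I-Q$, which are nonnegative because $Q$ is substochastic. So $D$ is increasing, and $0\le U\le D$ on $(0,\infty)$. Equivalence of norms on polynomials of degree at most $S$ gives

$$|U_k|\lambda^k\le C\sup_{(0,\lambda]}|U|\le CD(\lambda).\tag{14}$$

As $\lambda$ grows, the index of the largest monomial $D_k\lambda^k$ changes at most $S$ times. Let $\Lambda_\pi$ consist of the reciprocals of the points of change.

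Let $[t',t'']\subset[1,\infty)$ avoid every interval $[\ell/L,\ell L]$. Then one monomial $D_i\lambda^i$ is largest throughout $[\lambda_-,\lambda_+]=[1/(t''L),L/t']$. Apply (14) at $\lambda_+$ for $k>i$ and at $\lambda_-$ for $k<i$. On this interval,

$$\sum_{k\ne i}(|U_k|+D_k)\lambda^k\le CD_i\lambda^i\Big(\frac\lambda{\lambda_+}+\frac{\lambda_-}\lambda\Big),\qquad|U_i|\le CD_i.$$

Hence $\phi(\lambda)=U_i/D_i+\mathcal O(1/L)$ at both $\lambda=1/(2t'')$ and $\lambda=3/t'$. On the other hand,

$$\phi(1/(2t''))-\phi(3/t')\ge(e^{-1/2}-\tfrac14)\,\mathbb P(t'\le\tau\le t'').$$

The values of $\tau$ in the statement form at most $S+1$ intervals. Exhaust each by compact intervals and sum. ∎

Write $T(v)=\exp(e^v)$. The $i$-th *window* is $(T(iW),T((i+1)W)]$. Let $J_{\mathcal Y}$ count the deployments that visit $\mathcal Y$ during this window.

**Lemma 9.** *Suppose $R_T=\mathcal O(\log T)$ on $M$. Let $i\to\infty$ along indices with $\mathbb E\,\mathrm{Sw}_{T((i+1)W)}=\mathcal O(i)$. Then*

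$$\frac1W\int_{iW}^{(i+1)W}\rho_{\mathcal Y}(T(v))\,dv\ge1+\frac W{2(\kappa\,\mathbb EJ_{\mathcal Y}+1)}-o(1).$$

*Proof.* Put $T_0=T(iW)$ and $L=\log^2T_0$. Start a *trial* at the beginning of each deployment and after each visit outside $\mathcal X^*$. The expected number of trials up to the end of the window is $\mathcal O(\log T_0)$.

Until the next switch, a trial follows the Markov chain of its policy $\pi$, so Lemma 8 applies to it conditionally on its start. Hence, with probability $1-o(1)$, there are at most $L$ trials, and each trial that ends with a visit outside $\mathcal X^*$ has length within a factor $L$ of an element of $\Lambda_\pi$. Work on this event.

Consider a visit to $\mathcal Y$ at time $t$, in a deployment that began at $t'$. Then $t$ is $t'-1$ plus at most $L$ such lengths. So $t$ is within a factor $2L^2$ of an element of $\{t'\}\cup\Lambda_\pi$. For deterministic policies, the sets $\Lambda_\pi$ have a fixed finite union, so only $t'$ matters in late windows.

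On the scale $v=\log\log t$, the visits to $\mathcal Y$ in the window are thus covered by $\kappa J_{\mathcal Y}$ intervals of a deterministic length $\eta=o(1)$. The rest of the window consists of at most $\kappa J_{\mathcal Y}+1$ intervals.

Let $z(v)$ be the distance on this scale to the next visit to $\mathcal Y$ or to the end of the window, whichever comes first. The Cauchy–Schwarz inequality gives

$$\int z(v)\,dv\ge\frac{(W-\eta\kappa J_{\mathcal Y})_+^2}{2(\kappa J_{\mathcal Y}+1)}\ge\frac{W^2}{2(\kappa J_{\mathcal Y}+1)}-\eta W.$$

Finally, $\rho_{\mathcal Y}(T(v))\ge\mathbb Ee^{z(v)}\ge1+\mathbb Ez(v)$. Take expectations and apply Jensen's inequality. The exceptional event costs $o(1)$, since the bound on the integral is at most $W^2/2$. ∎

*Proof of Theorem 6.* We may assume $R_T=\mathcal O(\log T)$. Fix $c'>c$ and let $\alpha_i=\mathbb E\,\mathrm{Sw}_{T(iW)}-c'iW$. By hypothesis, $\liminf_i\alpha_i=-\infty$. Hence $\alpha_{i+1}\le\min\{\alpha_i,0\}$ for infinitely many $i$.

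Lemma 9 applies along these indices, and each such window meets at most $c'W+1$ deployments in expectation. Taking $\mathcal Y=\mathcal X\setminus\mathcal X^*$ and using (13),

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\Big(1+\frac W{2(\kappa(c'W+1)+1)}\Big)K(M).$$

Let $W\to\infty$ and then $c'\downarrow c$. ∎

*Proof of Theorem 7.* Arrange the states in a cycle with known transitions. One action moves to the next state and has known mean reward $r_0$. Every other action is a self-loop with unknown mean.

In $M$, one loop has mean $r_1>r_0$, and the other $m$ loops have mean $r_0$. Program (3) gives $K(M)=m(r_1-r_0)/\mathrm{kl}(r_0,r_1)$. Summing over these $m$ loops, we also have $R_T\ge(r_1-r_0)\sum_x\mathbb EN_x(T)$.

Assume $R_T=\mathcal O(\log T)$ and use the windows from the previous proof. A deterministic policy that plays a loop stays there, so $\sum_x\mathbb EJ_{\{x\}}\le c'W+1$.

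For each suboptimal loop $x$, apply (12) and Lemma 9 with $\mathcal Y=\{x\}$, where $M'$ raises the mean of $x$ to some $r'>r_1$. Summing over $x$ and using convexity,

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac{r_1-r_0}{\mathrm{kl}(r_0,r')}\Big(m+\frac{m^2W}{2(c'W+1+m)}\Big).$$

Let $W\to\infty$, $c'\downarrow c$ and $r'\downarrow r_1$. ∎
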